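\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\d{\mathrm{d}}
\def\c{{\mathfrak{c}}}
\def\s{{\mathfrak{s}}}
\def\E{\mathcal{E}}
\def\RR{\mathcal{R}}
\def\wz{\widetilde z}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}

\begin{document}

\title{Consensus of unbounded populations in the Hegselmann-Krause model with finite speed of information propagation and algebraically decaying influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the mean-field Hegselmann-Krause model in which information travels with a finite speed $\c$ and the agents with speed at most $\s<\c$. The population may have unbounded support, so that the delays are unbounded at all times. For positive nonincreasing influence functions with $r|\psi'(r)|\leq K\psi(r)$, we prove that every population with finite first moment converges to a single opinion, in any dimension and with no smallness condition on $\s/\c$. The distance of this opinion from the initial mean is bounded independently of the size and the diameter of the population, and the mean-field limit holds uniformly in time. Neither the moment condition nor the condition on $\psi'$ can be dropped: without either of them, all opinions may diverge to infinity. The proof uses a Lyapunov functional defined by an optimal transport problem.
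\end{abstract}

\section{Introduction}\label{sec:Intro}

The Hegselmann-Krause model \cite{HK} with finite speed of information propagation was proposed by Haskovec \cite{H1} for finitely many agents. Here the agents are labeled by the points of an arbitrary probability space $(\Omega,\mu)$, and we abbreviate $\d\mu(i)$ to $\d i$. Agent $i\in\Omega$ holds the opinion $x_i(t)\in\R^d$. Signals travel with speed $\c>0$, so that $i$ sees $j$ with the delay $\tau_{ij}=\tau_{ij}(t)$ determined by
\begin{equation}\label{eq:tau}
 \c\,\tau_{ij}=|\wz_{ij}|,\qquad \wz_{ij}:=x_j(t-\tau_{ij})-x_i(t).
\end{equation}
For $t>0$ the opinions evolve according to
\begin{equation}\label{eq:HK}
 \dot x_i=\int_\Omega F(\wz_{ij})\,\d j,\qquad F(z):=\psi(|z|)z.
\end{equation}
The uniform measure on $N$ labels gives the system of \cite{H1,HR1}, normalized by $N$ instead of $N-1$. A general $\mu$ gives its mean-field version, formulated in terms of trajectories as was done in \cite{H2} for the Cucker-Smale model.

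Following \cite{HR1}, we take the \emph{influence function} $\psi$ positive, nonincreasing and Lipschitz continuous on $[0,\infty)$, with $\psi(0)=1$ and
\begin{equation}\label{cond:s}
 r\psi(r)\leq\s<\c\qquad\mbox{for all } r\geq0.
\end{equation}
The initial datum is a measurable family of $\s$-Lipschitz paths $x_i:(-\infty,0]\to\R^d$, called the histories.

We do not assume that the population is bounded. Instead, we use two conditions at infinity. The first one is
\begin{equation}\label{cond:M}
 \int_\Omega|x_i(0)|\,\d i<\infty,
\end{equation}
which gives a meaning to the mean opinion and the mean distance,
\[
 \bar x(t):=\int x_i(t)\,\d i,\qquad V(t):=\iint|x_i(t)-x_j(t)|\,\d i\,\d j .
\]
The second one is that, for some $K>0$,
\begin{equation}\label{cond:K}
 r|\psi'(r)|\leq K\psi(r)\qquad\mbox{for almost all } r>0.
\end{equation}
It holds for the customary kernels $\psi(r)=(1+r^2)^{-\beta}$, for which \eqref{cond:s} forces $\beta\geq1/2$. It excludes exponential and Gaussian decay. Under these assumptions the solution exists globally and is unique, see Lemma \ref{lem:WP}.

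\section{Asymptotic consensus}\label{sec:Cons}

Since the speeds are bounded, an infinite diameter stays infinite. We therefore say that the population \emph{converges to consensus} at $x_\infty\in\R^d$ if
\begin{equation}\label{def:cons}
 \lim_{t\to\infty}\int|x_i(t)-x_\infty|\,\d i=0
 \quad\mbox{and}\quad \lim_{t\to\infty}x_i(t)=x_\infty\ \mbox{ for $\mu$-almost all } i.
\end{equation}

For finitely many agents, consensus was obtained in \cite{H1} if $d=1$ or $\s/\c$ is small, and by Haskovec and Rodriguez Cartabia \cite{HR1} for all $d$ and all $\s<\c$. The latter proof confines the group to a ball, which bounds the delays from above and the communication rates from below. Both bounds are lost already for a Gaussian population, and both degenerate along samples of growing size from it. The continuum results of \cite{CPP,CP} concern prescribed bounded delays. The recent flocking results \cite{HR2} for finite propagation speed concern finite groups, and they also proceed by bounding the delays. Noncompact supports have been treated for models without delay, see, e.g., \cite{HWY}.

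If $\c=\infty$, the forces between two agents are opposite. Then the mean is conserved and the average of every convex function is nonincreasing \cite{HO}. For finite $\c$ this reciprocity is lost, and, as noted in \cite{H1}, the consensus value cannot be read off from the initial datum. Our main estimate bounds the total effect of the delays on the forces,
\[
 \RR:=\int_0^\infty\!\!\iint\big|F(\wz_{ij})-F(x_j-x_i)\big|\,\d i\,\d j\,\d t .
\]

\begin{theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:Intro}, including \eqref{cond:M} and \eqref{cond:K}, the population converges to consensus at some $x_\infty\in\R^d$. Moreover, if $\s/\c\leq\sigma<1$ and $V(0)/\c\leq V_*$, then
\begin{equation}\label{est:main}
 |x_\infty-\bar x(0)|\leq\RR\leq C\,\frac{\s}{\c}\,V(0),
\end{equation}
where $C$ depends only on $d$, $K$, $\sigma$ and $V_*$.
\end{theorem}

Estimate \eqref{est:main} involves neither the number of agents nor the diameter. This allows us to approximate an unbounded population by finite groups on the whole time axis. Let $\rho_t$ be the law of $x_i(t)$ and let $W_1$ be the $1$-Wasserstein distance. We give the space of histories the topology of locally uniform convergence.

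\begin{theorem}\label{thm:MF}
Let $x$ and $x^N$, $N\in\mathbb N$, be solutions as in Theorem \ref{thm:main}, with the same $\psi$, $\s$ and $\c$. Assume that the laws of the histories of $x^N$ converge weakly to that of $x$, and that $\int|y|\,\d\rho_0^N\to\int|y|\,\d\rho_0$. Then
\[
 \lim_{N\to\infty}\ \sup_{t\geq0}W_1(\rho^N_t,\rho_t)=0.
\]
In particular, this holds almost surely for the $N$-agent systems whose histories are sampled independently from those of $x$.
\end{theorem}

Finally, neither of the two conditions at infinity can be omitted.

\begin{theorem}\label{thm:sharp}
Let $d=1$ and $0<\s<\c$.
\begin{enumerate}
\item[(i)] For every $\psi$ as in Theorem \ref{thm:main} there is a population with constant histories and $\mu\{|x_i(0)|>R\}=O(1/R)$ in which every opinion tends to $+\infty$.
\item[(ii)] There are an influence function satisfying all assumptions of Section \ref{sec:Intro} except \eqref{cond:K}, and a population with constant histories and finite moments of all orders less than $3/2$, for which \eqref{eq:tau}--\eqref{eq:HK} has a solution in which every opinion tends to $+\infty$.
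\end{enumerate}
\end{theorem}

Part (ii) is caused by the finite propagation speed, since for $\c=\infty$ the mean would be conserved. Thus the hypotheses of \cite{HR1} do not guarantee a limit opinion for infinite populations with a mean, however small $\s/\c$ is. The examples concern the existence of a limit; we do not claim that the mutual distances in them fail to vanish. We also do not decide whether Theorem \ref{thm:main} holds for exponential or Gaussian $\psi$.

\section{Notation and preliminaries}\label{sec:Prel}

We rescale space so that $\c=1$ and $\s\leq\sigma<1$. We write $a\lesssim b$ if $a\leq Cb$ with $C$ depending only on $d$, $K$ and $\sigma$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The letters $c,C$ denote positive constants of this kind. We set
\[
 z_{ij}:=x_j-x_i,\qquad r_{ij}:=|z_{ij}|,\qquad \psi_{ij}:=\psi(r_{ij}),\qquad f(r):=r\psi(r)\leq\min\{r,\s\}.
\]
By \eqref{cond:K}, $F$ is globally Lipschitz continuous, and
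\begin{equation}\label{doubling}
 \psi(r')\asymp\psi(r),\qquad|\psi(r')-\psi(r)|\lesssim\psi(r)\frac{|r'-r|}{r}\qquad\mbox{whenever } r'\asymp r.
\end{equation}
For $\s$-Lipschitz paths the function $r\mapsto|x_j(t-r)-x_i(t)|-r$ has slope between $-1-\s$ and $-1+\s$. Hence \eqref{eq:tau} is uniquely solvable, and
\begin{equation}\label{tau-r}
 \frac{r_{ij}}{1+\s}\leq\tau_{ij}\leq\frac{r_{ij}}{1-\s},\qquad\qquad
 \tau_{ij}\leq r\iff|x_j(t-r)-x_i(t)|\leq r .
\end{equation}

\begin{lemma}\label{lem:WP}
System \eqref{eq:tau}--\eqref{eq:HK} has a unique global solution. Its paths are $\s$-Lipschitz, and for $t\geq0$ they are integral curves of one continuous vector field which is Lipschitz in space. If histories $x^N_i$ converge to $x_i$ locally uniformly for almost all $i$, and $x^N(0)\to x(0)$ in $L^1(\mu)$, then for every $T>0$
\[
 \int\sup_{[0,T]}|x_i^N-x_i|\,\d i\to0,\qquad \int_0^T\!\!\iint|F(\wz^N_{ij})-F(\wz_{ij})|\,\d i\,\d j\,\d t\to0.
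\]
\end{lemma}

\begin{proof}
For two families $x,x'$ of $\s$-Lipschitz paths we have $|\tau_{ij}-\tau'_{ij}|\leq|\wz_{ij}-\wz'_{ij}|$, and thus
\begin{equation}\label{Lip}
 (1-\s)|\wz_{ij}-\wz'_{ij}|\leq|x_i-x_i'|(t)+|x_j-x_j'|(t-\tau_{ij}).
\end{equation}
Since $|F|\leq\s$, the Picard map preserves the measurable $\s$-Lipschitz families with given histories. By \eqref{Lip} it is a contraction in the metric $\sup_{i,t\geq0}e^{-Ct}|x_i-x_i'|$ for large $C$. Replacing $x_i(t)$ in \eqref{eq:tau}--\eqref{eq:HK} by an arbitrary point defines the vector field, which is Lipschitz by \eqref{Lip}. Finally, $E(t):=\int\sup_{[0,t]}|x_i^N-x_i|\,\d i$ satisfies, for $t\leq T$,
\[
 E(t)\leq E(0)+C\int_0^tE+C\int_0^T\!\!\iint_{\tau_{ij}>t'}\min\big\{1,|x_j^N-x_j|(t'-\tau_{ij})\big\}\,\d i\,\d j\,\d t'.
\]
The last term tends to zero by dominated convergence. Gr\"onwall's inequality and \eqref{Lip} give both limits.
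\end{proof}

Next we estimate the effect of the delay in terms of the present configuration. Let $\ell_{ijk}:=\max\{r_{ij},r_{ik},r_{jk}\}$ and $\Lambda_0:=1+4/(1-\sigma)$. Define
\[
 \omega_{ijk}:=\begin{cases}\min\{r_{ij},\s\}&\mbox{if }\ell_{ijk}\leq\Lambda_0r_{ij},\\ f(\ell_{ijk})&\mbox{otherwise},\end{cases}
 \qquad
 \Theta_{ij}:=\int\omega_{ijk}\,\d k+\s\,\one_{\{r_{ij}(0)\geq(1-\s)t\}},
\]
so that $\Theta_{ij}=\Theta_{ji}$, and
\[
 J(t):=\iiint f(\ell_{ijk})\,\d i\,\d j\,\d k,\qquad H(t):=\iint\one_{\{r_{ij}(0)\geq(1-\s)t\}}\,\d i\,\d j.
\]
Note that $\int_0^\infty H\,\d t\lesssim V(0)$.

\begin{lemma}\label{lem:Theta}
For all $t\geq0$ and $i,j\in\Omega$,
\begin{equation}\label{est:Theta}
 |\wz_{ij}-z_{ij}|\lesssim r_{ij}\Theta_{ij},\qquad \int f(r_{jk})\,\d k\lesssim\Theta_{ij}.
\end{equation}
Consequently, $\RR\lesssim\s\int_0^\infty J\,\d t+\s V(0)$.
\end{lemma}

\begin{proof}
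Let $t'\in[t-\tau_{ij},t]$. Then $|r_{jk}(t')-r_{jk}(t)|\leq2r_{ij}/(1-\sigma)$. If $\ell_{ijk}>\Lambda_0r_{ij}$, then $r_{jk}\geq\ell_{ijk}-r_{ij}\geq4r_{ij}/(1-\sigma)$, so that $r_{jk}(t')\asymp\ell_{ijk}$. Otherwise $r_{jk}(t')\lesssim r_{ij}$. In both cases $f(r_{jk}(t'))\lesssim\omega_{ijk}$, and $t'=t$ gives the second bound.

If $\tau_{ij}\leq t$, we obtain from \eqref{eq:HK}, \eqref{doubling} and \eqref{tau-r} that $|\dot x_j|\lesssim\Theta_{ij}$ on $[t-\tau_{ij},t]$, which gives the first bound. If $\tau_{ij}>t$, then $r_{ij}(0)\geq(1-\s)\tau_{ij}>(1-\s)t$, and we use $|\wz_{ij}-z_{ij}|\leq\s\tau_{ij}$.

Now \eqref{doubling} yields $|F(\wz_{ij})-F(z_{ij})|\lesssim f(r_{ij})\Theta_{ij}$. The last claim follows since $f(r_{ij})\omega_{ijk}\lesssim\s f(\ell_{ijk})$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:MF}}\label{sec:Proof}

By Lemma \ref{lem:Theta} we have to bound $\int_0^\infty J\,\d t$. For finitely many agents on a line, Hendrickx and Tsitsiklis \cite{HT} overcame a lack of reciprocity by weighting the ordered opinions geometrically. We adapt this idea by replacing the order with the gradient of a convex function \cite{Bre}, as in the maximal correlation functionals of \cite{EGH} and the multivariate ranks of \cite{CGHH}. The geometric weights become the probability measure
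\[
 \d\nu(p):=\frac{\one_{\{e^{-A}<|p|<1\}}}{A\,|\mathbb S^{d-1}|\,|p|^d}\,\d p,
\]
where $A\geq2$ will be chosen large. The delays are handled by a term of Lyapunov-Krasovskii type placed \emph{inside} the transport problem.

In Lemmas \ref{lem:shell}--\ref{lem:diss} we assume that $\rho_0$ is absolutely continuous. By Lemma \ref{lem:WP}, so is $\rho_t$ for all $t\geq0$. Implicit constants do not depend on $A$.

\subsection{The functional}

Let $\eta:=A^{-1/2}$, $q:=1+(1-\sigma)/4$ and $I_n:=(q^{n-1},q^n]$ for $n\in\Z$. Define
\begin{align*}
 m_{j,n}(t)&:=\mu\{i: r_{ij}(t)\in I_n\},&
 w_{j,n}(t)&:=\psi(q^{n-1})\min\big\{\mu\{i:\tau_{ij}(t)\in I_n\},\,\eta\big\},\\
 S_j(t)&:=\sum_n\min\{q^n,1\}\min\{m_{j,n}(t),\eta\},&
 \theta_j(t)&:=\sum_n\int_t^{t+q^n}w_{j,n}(t')\,\d t'.
\end{align*}
The functions $w_{j,n}$ are continuous by \eqref{tau-r}, because $\rho_t$ does not charge spheres.

\begin{lemma}\label{lem:shell}
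There is $n_0\lesssim1$ such that
\begin{equation}\label{est:w}
 w_{j,n}(t')\lesssim\psi(q^n)\sum_{|n'-n|\leq n_0}\min\{m_{j,n'}(t),\eta\}\qquad\mbox{for } t'\in[t,t+q^n].
\end{equation}
Hence $\theta_j\lesssim S_j$ and $\theta_j\lesssim\int f(r_{jk})\,\d k$. Moreover, $V(t)\leq A^2$ implies $S_j(t)\lesssim\eta\log A$ for all $j$.
\end{lemma}

\begin{proof}
Let $\tau:=\tau_{ij}(t')\in I_n$, so that $0\leq t'-t\leq q\tau$. Then
\[
 |r_{ij}(t)-\tau|\leq\s(t'-t)+\s|t'-\tau-t|\leq\s(2q-1)\tau\leq\tfrac{1+\sigma}2\,\tau .
\]
Thus $r_{ij}(t)\asymp q^n$, which gives \eqref{est:w} and the bounds on $\theta_j$.

If $V\leq A^2$, the ball of radius $A^3$ around $\bar x$ misses mass at most $1/A\leq\eta$. The distances from $x_j$ to its points fill an interval of length at most $2A^3$, which meets at most $C\log A$ of the intervals $I_n$, $n\geq0$. Each of these contributes at most $\eta$ to $S_j$. The other $n\geq0$ contribute at most $\eta$ in total, and the terms with $n<0$ at most $C\eta$.
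\end{proof}

For a convex $1$-Lipschitz function $\Phi:\R^d\to\R$ we write $\phi_j(t):=\Phi(x_j(t))$ and set
\begin{gather*}
 E_{j,n}(t):=\int_t^{t+q^n}w_{j,n}(t')\Big(\max_{[t'-q^n,\,t]}\phi_j-\phi_j(t)\Big)\d t',\\
 \E_t(\Phi):=\int\Big(\phi_j(t)+\sum_nE_{j,n}(t)\Big)\d j.
\end{gather*}
With $\Phi^*$ the Legendre transform, our functional is
\begin{equation}\label{def:L}
 L(t):=\inf\Big\{\int\Phi^*\d\nu+\E_t(\Phi)\ :\ \Phi\mbox{ convex and $1$-Lipschitz}\Big\}.
\end{equation}

\begin{lemma}\label{lem:L}
The function $L$ is Lipschitz continuous, and $V(t)/A\lesssim L(t)\lesssim V(t)$. For each $t\geq0$ the infimum is attained at some $\Phi$. Denote $p_j:=\nabla\Phi(x_j(t))$, which exists for almost all $j$, and $M_{j,n}:=\max_{[t-q^n,t]}\phi_j-\phi_j(t)$. Then the upper right derivative of $L$ satisfies
\begin{equation}\label{dL}
 D^+L(t)\leq\int\kappa_j\,p_j\cdot\dot x_j\,\d j-\int\sum_nw_{j,n}M_{j,n}\,\d j
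\end{equation}
with some $\kappa_j\in[1-\theta_j,1]$. If $\theta_j(t)\leq1/2$ for all $j$, then
\begin{equation}\label{dom}
 \mu\{j:p_j\in B\}\leq2\nu(B)\qquad\mbox{for all Borel sets } B\subset\R^d.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Bounds.} By \eqref{est:w} we have $0\leq E_{j,n}\lesssim q^n\sum_{|n'-n|\leq n_0}m_{j,n'}$, and so $\int\sum_nE_{j,n}\,\d j\lesssim V$. For $\Phi=|\cdot-\bar x|$ we have $\int\Phi^*\d\nu=\int p\cdot\bar x\,\d\nu=0$, which shows $L\lesssim V$.

For a coordinate vector $\xi$, let $\nu_\pm$ be $\nu$ conditioned on $\pm p\cdot\xi>0$. Its mean is $\pm b\xi$ with $b\asymp1/A$, and thus $\Phi(y)\geq\pm b\,\xi\cdot y-\int\Phi^*\d\nu_\pm$. Let $a$ be a median of $\xi\cdot x_j$. We use the upper sign on the half of the population with $\xi\cdot x_j>a$ and the lower sign on the other half. This gives $L\geq b\int|\xi\cdot x_j-a|\,\d j$. Summing over the coordinates, we get $V\lesssim AL$.

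\emph{Existence.} We may normalize $\Phi(0)=0$, so that $\Phi^*\geq0$. These functions form a compact set for locally uniform convergence. On it, $\E_t$ is continuous by dominated convergence, and $\int\Phi^*\d\nu$ is lower semicontinuous by Fatou's lemma.

\emph{Time derivative.} Each $E_{j,n}$ is Lipschitz in time, and \eqref{est:w} gives
\[
 |\dot E_{j,n}(t)|\lesssim f(q^n)\sum_{|n'-n|\leq n_0}m_{j,n'}(t).
\]
Summing over $n$, we see that $\E_t(\Phi)$ is Lipschitz in $t$ uniformly in $\Phi$. Hence so is $L$, and $D^+L(t)$ is at most the right derivative of $\E_t(\Phi)$ with the minimizer $\Phi$ frozen. We may compute the latter term by term. Indeed, on a unit time interval distances change by at most $2$, so there the displayed bound has a time-independent majorant whose sum over $n$ is $\lesssim1$.

For fixed $t'$, the right derivative of $\max_{[t'-q^n,t]}\phi_j-\phi_j(t)$ is either $0$ or $-p_j\cdot\dot x_j$. The lower limit of the integral in $E_{j,n}$ contributes $-w_{j,n}M_{j,n}$, and the integrand vanishes at the upper limit. This proves \eqref{dL}.

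\emph{Proof of \eqref{dom}.} We use the variation of Gangbo \cite{Gan}. For continuous $h\geq0$ let
\[
 \Phi_\eps(y):=\max_{|p|\leq1}\big(p\cdot y-\Phi^*(p)-\eps h(p)\big).
\]
This function is admissible, $\Phi_\eps\leq\Phi$, and $\Phi_\eps^*\leq\Phi^*+\eps h$ on the unit ball. If $\Phi$ is differentiable at $y$, the maximizers tend to $\nabla\Phi(y)$ as $\eps\to0$, whence $\liminf(\Phi-\Phi_\eps)(y)/\eps\geq h(\nabla\Phi(y))$. In $\E_t$ the value $\phi_j(t)$ has the total coefficient $1-\theta_j\geq1/2$, and the remaining terms are monotone in $\Phi$. Minimality therefore gives
\[
 0\leq\eps\int h\,\d\nu-\frac12\int(\Phi-\Phi_\eps)(x_j)\,\d j .
\]
By Fatou's lemma, $\int h(p_j)\,\d j\leq2\int h\,\d\nu$.
\end{proof}

\subsection{Strict convexity of the minimizer}

Since \eqref{dom} prevents the gradients from concentrating, $\Phi$ has to bend wherever there is mass. We measure this by
\[
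 G_i(r):=\min\Big\{r|p_i|,\ \min_{|y-x_i|=r}\big[\Phi(y)-\phi_i-p_i\cdot(y-x_i)\big]\Big\},\qquad G_{ij}:=G_i(r_{ij}/2).
\]
By convexity, the square bracket is nonnegative and nondecreasing along rays from $x_i$. In particular, $G_i$ is nondecreasing.

\begin{lemma}\label{lem:conv}
Assume \eqref{dom}. Let $r>0$ and let $Q\subset\Omega$ be a set of agents located in a ball of radius $\lesssim r$. Then
\begin{equation}\label{ND}
 \mu\{i\in Q:\ G_i(r)\leq Y,\ |p_i|\geq\varrho\}\lesssim\frac{Y}{A\varrho r}\qquad\mbox{for all } Y,\varrho>0,
\end{equation}
and
\begin{equation}\label{cone}
 \iint_{Q\times Q}\min\{|p_i|,|p_j|\}\,\d i\,\d j\lesssim\frac1{Ar}\int_QG_i(r)\,\d i .
\end{equation}
\end{lemma}

\begin{proof}
The agents with $\varrho\leq|p_i|\leq Y/r$ have mass at most $\frac2A\log_+\frac Y{\varrho r}\leq\frac{2Y}{A\varrho r}$. For any other agent counted in \eqref{ND}, $p_i$ lies in one of $2d$ compact sets $\Sigma_\xi$, where $\xi$ is a coordinate vector or its negative. Here $\Sigma_\xi$ consists of all $p\in\partial\Phi(x)$, with $x$ in the given closed ball, for which there is $y$ with
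\[
 |y-x|=r,\qquad\xi\cdot(y-x)\geq r/\sqrt d,\qquad\Phi(y)-\Phi(x)-p\cdot(y-x)\leq Y.
\]
Let $p\in\Sigma_\xi$, with points $x,y$, and let $p':=p+h\xi\in\partial\Phi(x')$ with $h\geq h_0:=2\sqrt d\,Y/r$. Then
\[
 \Phi(y)\geq\Phi(x')+p'\cdot(y-x')\geq\Phi(x)+p\cdot(y-x)+h\,\xi\cdot(y-x').
\]
Hence $h\,\xi\cdot(y-x')\leq Y$, and so $\xi\cdot x'\geq\xi\cdot x+r/(2\sqrt d)$. Within the ball this can be repeated only $\lesssim1$ times. Thus, on each line parallel to $\xi$, every $h_0$-separated subset of $\Sigma_\xi$ has $\lesssim1$ elements, and the line meets $\Sigma_\xi$ in a set of length $\lesssim Y/r$. By Fubini's theorem,
\[
 \nu\big(\Sigma_\xi\cap\{|p|\geq\varrho\}\big)\lesssim\frac Y{Ar}\int_{\xi^\perp}\frac{\d p'}{\max\{|p'|,\varrho\}^d}\lesssim\frac Y{A\varrho r},
\]
where for $d=1$ the integral is $1/\varrho$. Together with \eqref{dom}, this gives \eqref{ND}.

Let $\hat p$ and $\hat G$ be the left-continuous nonincreasing rearrangements of $|p_i|$ and $G_i(r)$ on $Q$. For $0<m<\mu(Q)$, the agents in $Q$ with $|p_i|\geq\hat p(m)$ have mass at least $m$. We apply \eqref{ND} with $\varrho=\hat p(m)$ and $Y=cArm\hat p(m)$, with $c$ so small that the resulting bound is $m/2$. It follows that $\hat G(m/2)\geq cArm\hat p(m)$. The left-hand side of \eqref{cone} equals $2\int_0^{\mu(Q)}m\hat p(m)\,\d m$, so integration in $m$ completes the proof.
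\end{proof}

We shall use \eqref{ND} in the following form. For all $j$, $n$, $Y>0$ and $\gamma\in(0,1]$,
\begin{equation}\label{ND2}
 \mu\big\{i:\ r_{ij}\asymp q^n,\ \ \gamma G_{ij}\leq Y\lesssim|p_i|r_{ij}\big\}\lesssim\frac1{\gamma A}.
\end{equation}
To see this, take $r=cq^n$ and $\varrho=cY/q^n$ in \eqref{ND}, and replace $Y$ by $Y/\gamma$.

\subsection{Dissipation}

\begin{lemma}\label{lem:diss}
There is $A_0=A_0(d,K,\sigma)$ such that if $A\geq A_0$ and $V(t)\leq A^2$, then
\[
 D^+L(t)\leq-c\,e^{-A}J(t)+CH(t).
\]
\end{lemma}

\begin{proof}
For large $A_0$, Lemma \ref{lem:shell} gives $\theta_j\leq1/2$, so that \eqref{dom} holds. Put $\lambda_{ij}:=\kappa_i\psi(\tau_{ij})$. By \eqref{doubling}, \eqref{est:Theta} and Lemma \ref{lem:shell},
\begin{equation}\label{lambda}
 \lambda_{ij}\asymp\psi_{ij},\qquad|\lambda_{ij}-\lambda_{ji}|\lesssim\psi_{ij}\Theta_{ij}.
\end{equation}
The first term in \eqref{dL} equals $\iint\lambda_{ij}\,p_i\cdot\wz_{ij}\,\d i\,\d j$.

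\emph{Step 1: removing the past.} Denote $\Delta_{ij}:=\phi_j-\phi_i$ and $\Gamma_{ij}:=|p_i|r_{ij}/(1-\sigma)$. Let $\tau_{ij}\in I_n$. Since $|\wz_{ij}|\geq r_{ij}/2$, we have
\[
 p_i\cdot\wz_{ij}\leq\Delta_{ij}+M_{j,n}-G_{ij},\qquad p_i\cdot\wz_{ij}\leq\Gamma_{ij},\qquad\Delta_{ij}\geq-\Gamma_{ij},\qquad G_{ij}\leq\Gamma_{ij}/2 .
\]
It follows that
\begin{equation}\label{split}
 p_i\cdot\wz_{ij}\leq\min\{\Delta_{ij},2\Gamma_{ij}\}-\tfrac12G_{ij}+\Big(\min\{M_{j,n},3\Gamma_{ij}\}-\tfrac12G_{ij}\Big)_+ .
\end{equation}
Indeed, if $\Delta_{ij}\geq2\Gamma_{ij}$ or $M_{j,n}\geq3\Gamma_{ij}$, the right-hand side is at least $\Gamma_{ij}$. Otherwise it is at least $\Delta_{ij}+M_{j,n}-G_{ij}$.

We multiply the last term of \eqref{split} by $\lambda_{ij}\leq\psi(q^{n-1})$ and integrate over the $i$ with $\tau_{ij}\in I_n$. The result is at most
\[
 \psi(q^{n-1})\int_0^{M_{j,n}}\mu\big\{i:\tau_{ij}\in I_n,\ \tfrac12G_{ij}\leq Y\leq3\Gamma_{ij}\big\}\,\d Y\leq w_{j,n}M_{j,n},
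\]
because by \eqref{ND2} the measure in the integrand is at most $C/A\leq\eta$. This is cancelled by the second term of \eqref{dL}. Combining the pairs $(i,j)$ and $(j,i)$ in the remaining terms, we obtain
\[
 D^+L\leq\iint_{\Delta_{ij}>0}\Big(\lambda_{ij}\min\{\Delta_{ij},2\Gamma_{ij}\}-\lambda_{ji}\Delta_{ij}\Big)\d i\,\d j-\frac12\iint\lambda_{ij}G_{ij}\,\d i\,\d j .
\]

\emph{Step 2: steep and flat pairs.} We call $(i,j)$ \emph{steep} if $\Delta_{ij}>\Lambda_1|p_i|r_{ij}$, and \emph{flat} if $0<\Delta_{ij}\leq\Lambda_1|p_i|r_{ij}$. By \eqref{lambda} we can fix $1\leq\Lambda_1\lesssim1$ such that $2\lambda_{ij}\Gamma_{ij}\leq\frac12\lambda_{ji}\Delta_{ij}$ for steep pairs. For flat pairs the first integrand above is at most $(\lambda_{ij}-\lambda_{ji})\Delta_{ij}$. Using \eqref{lambda} and $\psi_{ij}\Delta_{ij}\leq1$, we arrive at
\begin{equation}\label{dL2}
 D^+L\leq-c(D_1+D_2)+CX+CH,
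\end{equation}
where
\begin{gather*}
 D_1:=\iint\psi_{ij}G_{ij}\,\d i\,\d j,\qquad D_2:=\iint_{\rm steep}\psi_{ij}\Delta_{ij}\,\d i\,\d j,\\
 X:=\iiint_{(i,j)\ {\rm flat}}\psi_{ij}\Delta_{ij}\,\omega_{ijk}\,\d i\,\d j\,\d k .
\end{gather*}
By convexity $\Delta_{ij}\leq|p_j|r_{ij}$, so that
\begin{equation}\label{flat}
 \psi_{ij}\Delta_{ij}\lesssim f(r_{ij})\min\{|p_i|,|p_j|\}\qquad\mbox{for flat pairs.}
\end{equation}

\emph{Step 3: $D_1$ controls triangles.} Let
\[
 Z:=\iiint_{r_{ij}\leq\min\{r_{ik},r_{jk}\}}f(\ell_{ijk})\min\{|p_i|,|p_j|\}\,\d i\,\d j\,\d k.
\]
If $\ell_{ijk}\in I_n$ in this integral, then both $i$ and $j$ belong to $Q_{k,n}:=\{i:q^{n-1}/2<r_{ik}\leq q^n\}$. For fixed $k$ these sets have bounded overlap. Estimate \eqref{cone} with $r=q^{n-1}/4$ gives
\begin{equation}\label{Z}
 Z\lesssim\int\sum_n\frac{f(q^n)}{Aq^n}\int_{Q_{k,n}}G_{ik}\,\d i\,\d k\lesssim\frac{D_1}A .
\end{equation}
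Every triangle has a shortest side, and $|p_i|\geq e^{-A}$ almost everywhere by \eqref{dom}. Therefore
\begin{equation}\label{Z3}
 e^{-A}J\leq\iiint f(\ell_{ijk})\min\{|p_i|,|p_j|,|p_k|\}\,\d i\,\d j\,\d k\leq3Z.
\end{equation}

\emph{Step 4: estimate of $X$.} We divide the triples in $X$ into three classes.

(a) Let $\ell_{ijk}>\Lambda_0r_{ij}$. Then $r_{ij}$ is the shortest side and $\omega_{ijk}=f(\ell_{ijk})$. By \eqref{flat} and $f\leq1$, these triples contribute $\lesssim Z$.

(b) Let $\ell_{ijk}\leq\Lambda_0r_{ij}$ and $\Delta_{ij}\leq2\Lambda_0\Lambda_1|p_k|r_{ij}$. Together with \eqref{flat}, this bounds the integrand by $Cf(\ell_{ijk})\min\{|p_i|,|p_j|,|p_k|\}$. By \eqref{Z3}, the contribution is again $\lesssim Z$.

(c) Let $\ell_{ijk}\leq\Lambda_0r_{ij}$ and $\Delta_{ij}>2\Lambda_0\Lambda_1|p_k|r_{ij}$. Since $\Delta_{ki}\geq-|p_k|r_{ik}$, we have
\[
 \Delta_{kj}=\Delta_{ij}+\Delta_{ki}\geq\tfrac12\Delta_{ij}>\Lambda_1|p_k|r_{kj}.
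\]
Thus $(k,j)$ is steep. Moreover, $\psi_{ij}\lesssim\psi_{kj}$ because $r_{kj}\leq\Lambda_0r_{ij}$. As $(i,j)$ is flat,
\[
 \Delta_{ij}\leq\eta G_{ij}+\int_0^{2\Delta_{kj}}\one_{\{\eta G_{ij}\leq Y\leq\Lambda_1|p_i|r_{ij}\}}\,\d Y.
\]
The first term contributes at most $\eta D_1$ to $X$. In the second term we fix $j,k$ and integrate over the $i$ with $r_{ij}\in I_n$. There $\omega_{ijk}\leq\min\{q^n,1\}$. By \eqref{ND2} with $\gamma=\eta$, the indicator has integral $\lesssim\min\{m_{j,n},\eta\}$. Summation over $n$ gives the bound $C\psi_{kj}\Delta_{kj}S_j$. By Lemma \ref{lem:shell}, its integral over the steep pairs $(k,j)$ is $\lesssim\eta\log A\,D_2$.

Altogether, $X\lesssim\eta\log A\,(D_1+D_2)$. For large $A_0$, \eqref{dL2} thus gives $D^+L\leq-cD_1+CH$. The claim follows from \eqref{Z} and \eqref{Z3}.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{thm:main}]
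First let $\rho_0$ be absolutely continuous and $A\geq A_0$. As long as $V\leq A^2$, Lemmas \ref{lem:L} and \ref{lem:diss} give
\[
 \frac{V(t)}A+e^{-A}\int_0^tJ\leq C_1V(0),\qquad C_1=C_1(d,K,\sigma)\geq1.
\]
With $A:=\max\{A_0,2C_1V_*\}$ this implies $V(t)\leq A^2/2$. Since $V$ is continuous and $V(0)<A^2$, the estimate holds for all $t$. Lemma \ref{lem:Theta} now gives the bound on $\RR$ in \eqref{est:main}.

For general data, we apply this to the histories $x_i+\eps\zeta$, where $\zeta$ is an additional independent label, uniformly distributed in the unit ball, and with $V_*+1$ in place of $V_*$. By Lemma \ref{lem:WP} we can let $\eps\to0$ on each finite time interval.

Denote $\delta_{ij}:=|F(\wz_{ij})-F(z_{ij})|$. Since $F$ is odd, $|\dot{\bar x}|\leq\iint\delta_{ij}$. Hence $\bar x(t)$ has a limit $x_\infty$, and \eqref{est:main} is proved. For a convex $1$-Lipschitz function $h\in C^1(\R^d)$, symmetrization gives
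\begin{equation}\label{convex}
 \frac{\d}{\d t}\int h(x_i)\,\d i+\frac12\iint\big(\nabla h(x_j)-\nabla h(x_i)\big)\cdot F(z_{ij})\,\d i\,\d j\leq\iint|\nabla h(x_i)|\,\delta_{ij}\,\d i\,\d j,
\end{equation}
where the second term is nonnegative. Approximating $h=|\cdot-y|$, we get
\begin{equation}\label{restart}
 \int|x_i(t)-y|\,\d i\leq\int|x_i(T)-y|\,\d i+\int_T^\infty\!\!\iint\delta_{ij}\qquad\mbox{for } t\geq T,\ y\in\R^d.
\end{equation}

Next take $h_R(y):=\sqrt{R^2+|y|^2}-R\geq(|y|-R)_+$. Both $h_R$ and $\nabla h_R$ tend to zero pointwise as $R\to\infty$. Since $\RR<\infty$, \eqref{convex} and dominated convergence give $\sup_t\int h_R(x_i(t))\,\d i\to0$. Therefore $(\rho_t)_{t\geq0}$ is relatively compact with respect to $W_1$.

For $h=h_1$ the second term in \eqref{convex} is integrable in time. It thus tends to zero along a sequence $t_n\to\infty$, for which we may assume that $\rho_{t_n}$ converges. Its integrand is bounded, continuous, and positive for $x_i\neq x_j$. Hence the limit is a Dirac mass, necessarily at $x_\infty$. Now \eqref{restart} with $T=t_n$ and $y=x_\infty$ yields the first part of \eqref{def:cons}.

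For the second part we may assume $x_\infty=0$. The paths being Lipschitz, $\sup_{[t-2,t]}|x_j|\to0$ in measure. If this supremum is at most $1$, then $j$ is seen from every point of the unit ball with a delay of at most $2$. Consequently, the vector field of Lemma \ref{lem:WP} converges to $F(-y)$ uniformly for $|y|\leq1$. Each ball $\{|y|\leq\eps\}$, $0<\eps\leq1$, is thus forward invariant from some time on. Since $x_i(t)\to0$ almost everywhere along some sequence of times tending to infinity, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:MF}]
By Skorokhod's representation theorem we may assume that all histories are defined on one probability space and converge almost surely. The convergence of the first moments then gives $x^N(0)\to x(0)$ in $L^1$.

Let $\eps\in(0,1)$ and choose $T$ with $V(T)<\eps$. By Lemma \ref{lem:WP}, $\sup_{[0,T]}W_1(\rho_t^N,\rho_t)\to0$, and $V^N(T)<\eps$ for large $N$. The system is autonomous and all $\s$-Lipschitz histories are admissible, so \eqref{est:main} applies with initial time $T$ and $V_*=1$. We use \eqref{restart} for both solutions, with $y$ the respective mean at time $T$, and obtain
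\[
 \sup_{t\geq T}W_1(\rho^N_t,\rho_t)\leq C\eps+|\bar x^N(T)-\bar x(T)|.
\]
This proves the first claim. Independent samples satisfy the hypotheses almost surely, by the strong law of large numbers.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:Sharp}

We keep $\c=1$. On the line, $\wz_{ij}$ and $z_{ij}$ have the same sign, because $|\wz_{ij}-z_{ij}|\leq\s|\wz_{ij}|$. If $F$ is Lipschitz, the agents follow a Lipschitz vector field. Hence their order is preserved, and the leftmost agent never moves to the left. Both examples consist of countably many atoms. The contribution of one atom to the velocity of another will be called its \emph{pull}.

\begin{proof}[Proof of (i)]
Choose $R_1\geq4$ and $R_{n+1}\geq8R_n$ with $\psi(R_{n+1})\leq\psi(R_n)/2$. Place an atom $x_n$ of mass $1/R_n$ at $R_n$, and an atom $x_0$ with the remaining mass at $0$. The mass beyond $R$ is at most $2/R$.

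Fix $n\geq1$. As long as $x_{n-1}\leq R_n/4$ and $|x_k-R_k|\leq R_k/4$ for all $k\geq n$, each atom $k\geq n$ is at distance $\asymp R_k$ from all atoms to its left, and its pull on them is $\asymp\psi(R_k)$. Hence
\[
 \dot x_{n-1}\lesssim\psi(R_n),\qquad|\dot x_k|\lesssim R_k\psi(R_n)\ \ (k\geq n),\qquad\dot x_0\gtrsim\psi(R_n).
\]
By the first two bounds, the conditions persist up to the time $T_n:=c/\psi(R_n)$. By the third, $x_0$ advances by a fixed amount on each of the nonoverlapping intervals $[T_n/2,T_n]$. Thus $x_0(t)\to+\infty$, and the other atoms stay to its right.
\end{proof}

The mechanism behind (ii) is as follows. If two agents move in the same direction, the rear one sees the front one at a smaller distance than conversely. If $\psi$ drops between these two distances, a very light agent can tow a heavy one without being pulled back.

\begin{proof}[Proof of (ii)]
We may assume $\s\leq1/100$. We allow a total mass in $[1,2]$ and keep $f\leq\s/2$, so that all speeds are at most $\s$. At the end one divides the masses by their sum, multiplies $\psi$ by it, and scales space and time by a common factor to get $\psi(0)=1$.

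We start with $\psi=0$ and one atom $x$ of mass $1$ at the origin. In each stage we add one term to $\psi$ and three atoms to the right of the previous ones.

\emph{One stage.} Let the old atoms have total mass $M$, and let $\varrho\geq1$ be such that $[0,\varrho]$ contains their initial positions and the support of the old $\psi$. We fix a small $\eps>0$, so that $M\eps\leq1/100$, and then take $R$ large. The symbols $O$ and $o$ refer to $R\to\infty$, with the old system and $\eps$ fixed. Set
\[
 g:=4R,\qquad m:=R^{-3/2},\qquad v:=m\eps,\qquad\mbox{so that}\quad 1/R+m\log R=o(gv).
\]
We add to $\psi$ the function $\eps\chi(r)/\max\{r,1\}$, where $\chi=1$ on $[0,g]$, $\chi=0$ on $[g+1/R,\infty)$, and $\chi$ is affine in between. This function is nonincreasing and $2\eps$-Lipschitz. The new $f$ equals $\eps$ on $[\varrho,g]$, vanishes beyond $g+1/R$, and has Lipschitz constant $O(R)$. We add atoms $y_1,y_2,y_3$ of masses $2m/3$, $m$, $m$ at the points $R$, $Y$, $7R$, with $Y\in[7R/2,9R/2]$. We claim that, for a suitable $Y$, the atom $x$ reaches $R/3$.

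\emph{Formation of a cluster.} Let $D\leq\varrho$ be the diameter of the old atoms. The pull of $x$ on the rightmost of them is at least a fixed multiple of $D$, and the other pulls among them also decrease $D$. By \eqref{Lip}, the new atoms change $\dot D$ only by $O(mR)D=o(1)D$. Thus $D$ decays exponentially at a rate independent of $R$, and $x(t)=O(1+mt)$. For $t\geq R$ the pull of the old atoms on $x$, and its time integral, are exponentially small in $R$. We absorb them in the error terms.

Let $t_*$ be the first time when $y_1-x=4\varrho$. Before $t_*$ we have $\dot y_1=-M\eps+O(m)$, and the pull of $y_1$ on $x$ is exactly $2v/3$. Hence $t_*=R/(M\eps)+O(1)$. After $t_*$, the distance $y_1-x$ decays exponentially by the argument used for $D$. The pull of $y_1$ on $x$ then has time integral $O(m)$.

\emph{Choice of $Y$.} Let $t_1:=5R$. The quantity $y_2(t_1)-x(t_1)$ depends continuously on $Y$ and differs from $Y$ by at most $R/10$. We can therefore choose $Y$ such that
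\[
 y_2(t_1)-x(t_1)=g+h,\qquad h:=\frac v3\Big(\frac R{M\eps}-2R\Big)\geq8gv .
\]
Set $T:=t_*+R/(3v)$. Up to time $T$ the atom $y_3$ interacts only with $y_2$, since the other atoms stay below $R+O(1)$ while $y_3\geq6R$. In particular, $-v\leq\dot y_3\leq0$. We also have $\dot y_2\leq v$ throughout. Define
\[
 W(t):=y_2(t-g)-x(t)-g,\qquad U(t):=y_2(t+g)-x(t)-g .
\]
By \eqref{tau-r}, the pull of $y_2$ on $x$ equals $v$ if $W\leq0$, and vanishes if $W\geq2/R$. Likewise, at time $t+g$ the atom $y_2$ feels no atom that was within distance $U(t)-2/R$ of $x$ at time $t$.

\emph{Towing.} We show by a continuity argument that $y_2$ does not feel the old atoms during $[t_1,T]$. As long as this holds, $y_3-y_2$ stays in $[2R,3R]$ and the pull of $y_3$ on $y_2$ is $v$. Hence $\dot y_2\in[v/3,v]$, with $\dot y_2=v$ whenever $y_2$ does not feel $y_1$. For $t\leq t_*$ we have $\dot y_2=v/3$, because $y_2(t)-y_1(t-g)\leq g-4\varrho+o(1)$. To close the argument it suffices to deduce $U\geq gv/4$.

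On $[t_1-g,t_1+g]$ we have $U\geq h-2gv\geq6gv$, and on $[t_1,t_1+g]$ we have $W\geq h-3gv>2/R$. After $t_1+g$, and until $W$ reaches $2/R$,
\[
 W(t)=h-\frac v3(t-t_1+g)+o(gv)=\frac v3\Big(t_*-\frac g4-t\Big)+o(gv).
\]
So $W$ reaches $2/R$ at the time $t_*-g/4+o(g)$. From then until $t_*$ it decreases at a rate between $v/3$ and $4v/3$. Consequently $W(t_*)<0$, and for $t\in[t_1+g,t_*]$,
\[
 U(t)\geq W(t)+\tfrac23gv\geq\tfrac13gv-o(gv).
\]
After $t_*$, $W$ stays nonpositive, because $\dot x\geq v\geq\dot y_2$ whenever $W\leq0$. Moreover, $\dot x-v$ has time integral $O(m)$. Within time $O(\log R)$ we have $y_1-x\leq1/R$, and from then on $\dot y_2(t+g)=v$. Thus $U$ decreases after $t_*$ by at most $O(m\log R)=o(gv)$. This closes the continuity argument, and $x(T)\geq v(T-t_*)=R/3$.

\emph{Infinitely many stages.} We repeat the construction with parameters $\eps_n$ and $R_n\geq10^n$, obtaining times $T_n$. In any later stage, the atoms of stage $n$ solve the equations of stage $n$ up to an error of at most $\sum_{k>n}(2\eps_k+3R_k^{-3/2})$. We choose the $\eps_k$ so small and the $R_k$ so large that $\sum\eps_k\leq\s/2$ and that, by \eqref{Lip} and Gr\"onwall's inequality, $x(T_n)\geq R_n/3-1$ in all later stages.

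The limiting $\psi$ is positive, nonincreasing and Lipschitz, and the functions $F$ converge uniformly. By the Arzel\`a-Ascoli theorem and a diagonal argument, a subsequence of the solutions converges to a solution of the infinite system. In the limit, $x$ is still the leftmost atom, it is nondecreasing, and $x(T_n)\geq R_n/3-1$ for all $n$. Hence all opinions tend to $+\infty$. Finally, $\sum_nR_n^{\alpha-3/2}<\infty$ for $\alpha<3/2$, which gives the claimed moments.
\end{proof}

\end{document}
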